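\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seccor}[secthm]{Corollary}
\newtheorem{secprop}[secthm]{Proposition}
\theoremstyle{definition}
\newtheorem{secex}[secthm]{Example}
\newtheorem{secdefn}[secthm]{Definition}
\newtheorem{secasm}[secthm]{Assumption}
\newtheorem{secprob}[secthm]{Problem}

\newcommand{\He}[1]{\mathrm{He}\left(#1\right)}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\Ap}{A_{\mathrm{pre}}}
\newcommand{\Kp}{K_{\mathrm{pre}}}
\newcommand{\jj}{\mathrm j}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Necessary and sufficient conditions for the design of MIMO Lur'e oscillators with a unique limit cycle}
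\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the linear plants that can be made to oscillate by an observer-based controller built from linear gains and a given diagonal sigmoid. The components of the sigmoid are $C^1$, bounded, nondecreasing and zero at zero, and at least one channel that acts on the plant has positive slope at zero. Under these assumptions, almost global convergence to limit cycles is achievable if and only if the plant is stabilizable, detectable, and has at least two controllable states. The cycle can then be made unique and exponentially stable, with any prescribed period. When a stabilizing pre-compensator is fixed in advance, one rank test replaces the matrix inequalities of Kawano and Forni and yields a unique cycle of any sufficiently short period. We also give conditions for exact assignment of the first harmonic. Finally, we show that their separation principle holds for every stable observer and extends to contracting nonlinear plants with contracting observers.
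\end{abstract}

\section{Introduction}

Locomotion, clock generation and power conversion all rely on a system that settles into a rhythm from almost any initial state. The rhythm is usually part of the specification: there should be only one, with a given period and given phase relations. For the stabilization of an equilibrium, linear theory says exactly which plants admit a solution and which closed-loop poles can be assigned. This paper gives answers of the same kind for oscillations generated by Lur'e feedback.

We work with the multiple-input multiple-output (MIMO) architecture of Kawano and Forni \cite{KF:25}. An observer feeds two static gains. One of them, the pre-compensator, acts directly on the plant, and the other acts through a diagonal sigmoid. The main theorem of \cite{KF:25} states that almost all trajectories converge to some periodic orbit, provided that a spectral gap condition, a family of linear matrix inequalities (LMIs) and a family of rank conditions hold, and that the observer is faster than a dominance rate. It does not say when these conditions can be met, or whether the orbit is unique. Uniqueness of the equilibrium, the frequency and shape of the cycle, robustness, and separation for nonlinear plants are listed there as open problems.

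Our results are as follows. The sigmoid is given, and it need not be odd or concave.
\begin{itemize}
\item If some channel that acts on the plant has positive slope at zero, the design problem is solvable exactly when $(A,B)$ is stabilizable, $(A,C)$ is detectable and $\rank[B\;\,AB]\ge2$. It then has a solution with a unique equilibrium and a unique, exponentially stable cycle of any prescribed period (Theorem~\ref{thm:main}).
\item For a fixed stabilizing pre-compensator, such as the zero gain for a stable plant, one rank test is equivalent to the existence of a global oscillator in the sense of Definition~\ref{def:osc} (Theorem~\ref{thm:sfb}). The hypotheses of \cite{KF:25} imply this test and are strictly stronger.
\item In the setting of the first item, a first harmonic that is compatible with the plant and spans a plane can be assigned exactly after any sufficiently large scaling. Under a mild extra condition, which $\tanh$ satisfies, no scaling is needed and the other harmonics can be made arbitrarily small (Theorem~\ref{thm:shape}).
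\item Every stable observer preserves the oscillation, for our gains and for those of \cite{KF:25} (Theorem~\ref{thm:sep}). Separation also holds for contracting nonlinear plants with contracting observers (Corollary~\ref{cor:non}).
\end{itemize}
The first three items use newly constructed gains. We do not claim that the cycle is unique for every solution of the LMIs of \cite{KF:25}.

Designs based on dominance \cite{FS:19,MFS:18,CF:24,SKW:23} go back to the planar reduction of Smith \cite{Smith:80}. They give convergence to periodic orbits but not uniqueness \cite[Remark 5.1]{MFS:18}. Almost globally attracting cycles are obtained in \cite{SS:07} for passive systems with a stiffening nonlinearity near a bifurcation. Phase patterns are designed approximately by harmonic balance in \cite{Iwasaki:08}, and near a Hopf bifurcation in \cite{JF:25}. When the designer may choose the nonlinearity, prescribed cycles can be produced by backstepping \cite{AGP:05}, or by placing two imaginary poles and adding a polynomial feedback \cite{KR:12}. We share with the last work the idea of controlling one pair of modes. The difficulty here is that the nonlinearity is imposed, bounded and otherwise almost arbitrary.

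Section~\ref{sec:problem} states the problem, and Section~\ref{sec:planar} develops the planar tools. Sections~\ref{sec:state} and~\ref{sec:output} treat state and output feedback. Section~\ref{sec:agents} applies the results to networks, and Section~\ref{sec:non} considers nonlinear plants. Proofs are deferred to the appendices.

\medskip\noindent{\it Notation:}
We write $\He{M}:=M+M^\top$, $\ran M$ for the range of $M$, $\partial f$ for the Jacobian of $f$, $\ee_i$ for the $i$th unit vector, $q^*$ for the conjugate transpose of $q$, and $\jj:=\sqrt{-1}$. Invariant sets are invariant in both time directions, periodic orbits are nonconstant, and the period of an orbit is its least period.

\section{Problem Formulation}\label{sec:problem}

The plant and the controller are
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x&=Ax+Bv,\qquad y=Cx,\\
v&=\Kp\xi+\varphi(K\xi),\\
\dot\xi&=A\xi+Bv+L(C\xi-y),
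\end{align}
\end{subequations}
with $x,\xi\in\bR^n$ and $v\in\bR^m$. Put $\Ap:=A+B\Kp$. State feedback means $\xi=x$, which gives
\begin{equation}\label{eq:sfb}
\dot x=\Ap x+B\varphi(Kx).
\end{equation}

\begin{secasm}\label{asm:phi}
We have $\varphi(u)=[\varphi_1(u_1)\;\cdots\;\varphi_m(u_m)]^\top$, where each $\varphi_i$ is $C^1$, bounded and nondecreasing, and $\varphi_i(0)=0$.
\end{secasm}

This is \cite[Assumption 2.1]{KF:25} without its upper bound on the slopes. It is in force throughout. Let $b_i$ be the $i$th column of $B$, and let
\[
B_0:=B\,\partial\varphi(0).
\]
Channel $i$ is \emph{active} if $\varphi_i'(0)b_i\neq0$. We call $\varphi_i$ \emph{sublinear} if $\varphi_i(s)/s$ is strictly decreasing in $|s|$ on each half-line, as for $\tanh$ and $\arctan$. A \emph{limit cycle} is a periodic orbit with a neighborhood that contains no other periodic orbit.

\begin{secprob}[{\cite[Problem 2.2]{KF:25}}]\label{prob}
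Choose the gains so that almost every trajectory of \eqref{eq:sys}, or of \eqref{eq:sfb}, converges to a limit cycle. The cycle may depend on the trajectory.
\end{secprob}

Our designs have the following stronger property.

\begin{secdefn}\label{def:osc}
A $C^1$ system $\dot w=f(w)$ on $\bR^N$ with $f(0)=0$ is a \emph{global oscillator} with cycle $\Gamma$ if
\begin{enumerate}
\item all trajectories are bounded in forward time;
\item $\partial f(0)$ has two eigenvalues with positive real part and $N-2$ with negative real part;
\item $\Gamma$ is a periodic orbit with $N-1$ Floquet multipliers in the open unit disc;
\item every nonempty compact invariant set other than $\{0\}$ contains $\Gamma$.
\end{enumerate}
\end{secdefn}

By (iv), the origin is the only equilibrium and $\Gamma$ is the only periodic orbit. Moreover, each $\omega$-limit set equals $\{0\}$ or contains $\Gamma$. Hence every trajectory outside the stable manifold of the origin converges to $\Gamma$, exponentially and with asymptotic phase. That manifold has codimension two, so it has measure zero.

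For comparison, we isolate the property on which \cite{KF:25} rests.

\begin{secdefn}\label{def:dom}
A $C^1$ vector field $f$ on $\bR^n$ satisfies the \emph{dominance conditions} if the origin is its only zero and
\begin{equation}\label{eq:dom}
\He{X(\partial f(x)+\lambda(x)I)}+\eps I\preceq0\qquad\text{for all }x\in\bR^n,
\end{equation}
for some $\eps>0$, some $\lambda:\bR^n\to[0,\infty)$ with $\lambda(0)=0$, and some symmetric $X$ with two negative and $n-2$ positive eigenvalues.
\end{secdefn}

Theorem 4.2 of \cite{KF:25} assumes that $\Ap$ is Hurwitz with exactly two eigenvalues to the right of $-\gamma$, for some $\gamma>0$. It also assumes LMIs that give \eqref{eq:dom} for \eqref{eq:sfb}, and
\begin{equation}\label{eq:KFrank}
\det\left(\Ap+B\,\partial\varphi(u)K\right)\neq0\qquad\text{for all }u\in\bR^m.
\end{equation}
These hypotheses imply the dominance conditions \cite[Appendix A]{KF:25}. For output feedback, \cite[Theorem 5.1]{KF:25} requires in addition that $A+LC+\gamma I$ be Hurwitz.

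\section{Planar Oscillators and Their Lifting}\label{sec:planar}

Classical uniqueness theorems for planar cycles impose shape conditions on the nonlinearity. The first proposition avoids them by choosing the gain $\mu$ suitably.

\begin{secprop}\label{prop:planar}
Let $\phi,g_1,g_2:\bR\to\bR$ be $C^1$ and nondecreasing, with value zero and positive slope at zero. Let $\phi$ be bounded and $\alpha,\beta>0$. There is $\mu>0$ such that, for all $c_1,c_2\ge0$, the system
\begin{equation}\label{eq:planar}
\begin{aligned}
\dot w_1&=g_2(w_2)+\eps\left(\mu\phi(w_1)-\alpha w_1\right)+\eps^2c_2w_2,\\
\dot w_2&=-g_1(w_1)-\eps\beta w_2-\eps^2c_1w_1
\end{aligned}
\end{equation}
is a global oscillator for all $\eps$ in some interval $(0,\eps_0]$. Its periodic solution, started on the positive $w_2$-axis, and its period $T_\eps$ extend to $C^1$ functions of $\eps\in[0,\eps_0]$. At $\eps=0$ they give a nonconstant periodic solution of \eqref{eq:planar} and its period.
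\end{secprop}
\begin{proof}
See Appendix~\ref{app:planar}.
\end{proof}

The proof uses the Pontryagin--Melnikov method \cite{GH:83}. The Melnikov function can have many zeros, because $\phi'$ can have arbitrarily many peaks. The key step uses the Hardy--Littlewood maximal inequality to find a $\mu$ for which it has just one.

For sublinear functions no small parameter is needed. The next statement is essentially known \cite{Sabatini:10}. We include a proof, along the same lines, of the form that we use.

\begin{secprop}\label{prop:rayleigh}
Let $\phi$ be a sublinear function as in Assumption~\ref{asm:phi}. If $a_0,a_1>0$ and $k\phi'(0)>a_1$, then $\ddot z+a_1\dot z+a_0z=\phi(k\dot z)$ is a global oscillator.
\end{secprop}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

A planar design carries over to higher dimension when the feedback sees only two modes. These need not be the slowest ones.

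\begin{secprop}\label{prop:lift}
Let $F\in\bR^{n\times n}$ be Hurwitz, and let $\mathcal R\supset\ran G$ be an $F$-invariant subspace. Let $W\in\bR^{2\times n}$ and $S\in\bR^{2\times2}$ satisfy $W\mathcal R=\bR^2$ and $WFx=SWx$ for $x\in\mathcal R$. If $\dot z=Sz+WG\varphi(K_2z)$ is a global oscillator, then so is $\dot x=Fx+G\varphi(K_2Wx)$. The periods agree, and $W$ maps the cycle of the second system onto that of the first.
\end{secprop}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

\section{State Feedback Solution}\label{sec:state}

\subsection{Exact Conditions for a Given Pre-compensator}

\begin{secthm}\label{thm:sfb}
Under Assumption~\ref{asm:phi}, fix any $\Kp$ such that $\Ap$ is Hurwitz. The following are equivalent:
\begin{enumerate}
\item $\rank[B_0\;\,\Ap B_0]\ge2$;
\item some $K$ makes \eqref{eq:sfb} a global oscillator;
\item for every sufficiently small $T>0$, some $K$ with at most two nonzero rows makes \eqref{eq:sfb} a global oscillator of period $T$.
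\end{enumerate}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:sfb}.
\end{proof}

In particular, a stable plant that passes the test with $\Kp=0$ can be made to oscillate by the bounded input $\varphi(Kx)$ alone.

The dominance conditions force $\Ap+B_0K$ to have two unstable eigenvalues, and this implies (i) by the first paragraph of Appendix~\ref{app:sfb}. Thus Theorem~\ref{thm:sfb} applies whenever \cite[Theorem 4.2]{KF:25} does, with the same $\Kp$. The converse is false.

\begin{secex}\label{ex:two}
Take $A=-I_2$, $B=I_2$, $\Kp=0$ and $\varphi_1=\varphi_2=\tanh$. Condition (i) holds. If \eqref{eq:KFrank} held, then $\det(-I_2+\mathrm{diag}(\theta)K)$ would be positive on $(0,1]^2$, since it tends to $1$ as $\theta\to0$. Letting $\theta$ tend to $(1,0)$ and to $(0,1)$ gives $K_{11},K_{22}\le1$. Then $-I_2+K$ has nonpositive trace and cannot have two unstable eigenvalues. So no $K$ satisfies the hypotheses of \cite[Theorem 4.2]{KF:25}.
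\end{secex}

Suppose that $b_i$ and $\Ap b_i$ are linearly independent, and let $\mathcal R$ be the controllable subspace of $(\Ap,b_i)$. Every real square matrix of size at least two has an invariant plane. Applying this to the transpose of $\Ap|_{\mathcal R}$ gives $W$ and $S$ with
\begin{equation}\label{eq:W}
W\mathcal R=\bR^2,\qquad W\Ap x=SWx\quad(x\in\mathcal R).
\end{equation}
Then $S$ is Hurwitz and $(S,Wb_i)$ is controllable. For a sublinear channel this leads to a gain in closed form.

\begin{seccor}\label{cor:explicit}
Let $\Ap$ be Hurwitz, let $\varphi_i$ be sublinear, and let $b_i,\Ap b_i$ be linearly independent. With $W,S$ as in \eqref{eq:W}, define the row $c$ by $cWb_i=1$ and $cS^{-1}Wb_i=0$. Then $K=k\,\ee_icW$ makes \eqref{eq:sfb} a global oscillator for every $k>-\operatorname{tr}(S)/\varphi_i'(0)$.
\end{seccor}
\begin{proof}
See Appendix~\ref{app:sfb}.
\end{proof}

\subsection{Assignment of Period, Amplitudes and Phases}

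We now use $\Kp$ as a design parameter. A solution $x(\cdot)$ of period $2\pi/\omega$ has \emph{first harmonic} and \emph{distortion}
\[
p=\frac\omega\pi\int_0^{2\pi/\omega}x(t)e^{-\jj\omega t}\,dt,\qquad
\max_t\left|x(t)-\re(pe^{\jj\omega t})\right|,
\]
respectively. A cycle has first harmonic $p$ if one of the solutions on it does. Taking Fourier coefficients in $\dot x=Ax+Bv$ shows that, for any controller, a first harmonic must satisfy
\begin{equation}\label{eq:harm}
(\jj\omega I-A)p=B\bar v\qquad\text{for some }\bar v\in\bC^m.
\end{equation}
This is the condition for eigenvector assignment \cite{Moore:76}. The next theorem gives a converse.

\begin{secthm}\label{thm:shape}
Under Assumption~\ref{asm:phi}, let $(A,B)$ be stabilizable and $B_0\neq0$. Let $\omega>0$ and $p\in\bC^n$ satisfy \eqref{eq:harm}, and suppose that $\Pi:=\operatorname{span}\{\re p,\im p\}$ is a plane.
\begin{enumerate}
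\item There are $r_0,\delta_0>0$ such that, for every $r\ge r_0$, some $\Kp$ and $K$ make \eqref{eq:sfb} a global oscillator with period $2\pi/\omega$, first harmonic $rp$ and distortion at most $\delta_0$.
\item Suppose that some active channel $i$ has $b_i\notin\Pi$ or has $\varphi_i$ sublinear. For every $\delta>0$, some $\Kp$ and $K$ make \eqref{eq:sfb} a global oscillator with period $2\pi/\omega$, first harmonic $p$ and distortion at most $\delta$.
\end{enumerate}
In both cases $\Ap$ is Hurwitz and $K$ has one nonzero row.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

If $p\ne0$ satisfies \eqref{eq:harm} and $\Pi$ is a line, then both $\Pi$ and $A\Pi$ lie in $\ran B$. This is impossible when $\rank[B\;\,AB]=2\rank B$. For such stabilizable plants with an active sublinear channel, \eqref{eq:harm} therefore describes exactly the nonzero first harmonics that can be assigned.

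\section{Output Feedback and Separation Principle}\label{sec:output}

An observer adds a decaying error to the state feedback loop. We treat this situation for general nonlinear systems.

\begin{secprop}\label{prop:cascade}
Consider a $C^1$ system
\begin{equation}\label{eq:cascade}
\dot x=F(x,e),\qquad\dot e=E(x,e),\qquad F(0,0)=0,
\end{equation}
whose trajectories are bounded in forward time. Suppose that, for some $c,\kappa>0$, all of them satisfy $|e(t)|\le c\exp(-\kappa t)|e(0)|$ for $t\ge0$. Put $f:=F(\cdot,0)$.
\begin{enumerate}
\item If $\dot x=f(x)$ is a global oscillator with cycle $\Gamma$, then \eqref{eq:cascade} is a global oscillator with cycle $\Gamma\times\{0\}$.
\item If $f$ satisfies the dominance conditions, then the origin of \eqref{eq:cascade} is hyperbolic with a stable manifold of codimension two. Every trajectory outside this manifold converges to a single periodic orbit.
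\end{enumerate}
\end{secprop}
\begin{proof}
See Appendix~\ref{app:cascade}.
\end{proof}

No relation between $\kappa$ and $\lambda$ is required. In particular, \eqref{eq:cascade} itself need not be $2$-dominant, which is the property used in the proof of \cite[Theorem 5.1]{KF:25}.

\begin{secthm}\label{thm:sep}
Under Assumption~\ref{asm:phi}, let $\Ap$ be Hurwitz.
\begin{enumerate}
\item If \eqref{eq:sfb} is a global oscillator, then \eqref{eq:sys} is a global oscillator if and only if $A+LC$ is Hurwitz. In that case $\xi=x$ on its cycle, and $x$ traces the cycle of \eqref{eq:sfb}.
\item If \eqref{eq:sfb} satisfies the dominance conditions and $A+LC$ is Hurwitz, then almost every trajectory of \eqref{eq:sys} converges to a periodic orbit.
\end{enumerate}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:output}.
\end{proof}

Part (ii) strengthens \cite[Theorem 5.1]{KF:25} for the same $\Kp$ and $K$: the rate $\gamma$ can be replaced by zero in the observer LMI. Part (i) carries all results of Section~\ref{sec:state} over to output feedback for detectable plants, and leads to our main theorem.

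\begin{secthm}\label{thm:main}
Under Assumption~\ref{asm:phi}, let $B_0\neq0$. The following are equivalent:
\begin{enumerate}
\item Problem~\ref{prob} has a solution for \eqref{eq:sys};
\item $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\rank[B\;\,AB]\ge2$;
\item for every $T>0$, there are $\Kp,K,L$, with $\Ap$ and $A+LC$ Hurwitz, that make \eqref{eq:sys} a global oscillator of period $T$.
\end{enumerate}
The same holds for \eqref{eq:sfb}, with the conditions on $C$ and $L$ omitted.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:output}.
\end{proof}

The inequality $\rank[B\;\,AB]\ge2$ says that the controllable subspace has dimension at least two. The assumption $B_0\ne0$ is necessary for any design with $\Ap$ and $A+LC$ Hurwitz, since otherwise the origin attracts an open set.

Our gains use exact modal information, but the resulting behavior survives small errors.

\begin{secprop}\label{prop:robust}
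If $F$ is Hurwitz and $\dot w=Fw+G\varphi(Hw)$ is a global oscillator, then it remains one under all sufficiently small changes of $F$, $G$ and $H$.
\end{secprop}
\begin{proof}
See Appendix~\ref{app:output}.
\end{proof}

The system \eqref{eq:sys} has this form when $\Ap$ and $A+LC$ are Hurwitz. The proposition thus covers small errors in the gains and a small mismatch between the plant and the observer model.

\section{Multi-Agent Rhythm Synchronization}\label{sec:agents}

Consider heterogeneous first-order lags coupled over an undirected graph, as in \cite[Section 6.1]{KF:25}. The network matrix $A$ is symmetric, and we assume that it is Hurwitz. Let $\varphi_i=\tanh$.

\subsection{One actuated agent}
Let $B=\ee_l$, where agent $l$ has a neighbor, and take $\Kp=0$. Since $\ee_l$ is not an eigenvector of $A$, there are eigenvectors $q_1,q_2$ with distinct eigenvalues $-\lambda_1,-\lambda_2$ and with $l$th entries equal to one. Corollary~\ref{cor:explicit}, with $W=[q_1\;\,q_2]^\top$, shows that
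\[
v=\tanh\left(k\,\frac{\lambda_2q_2^\top x-\lambda_1q_1^\top x}{\lambda_2-\lambda_1}\right)
\]
produces a global oscillator for every $k>\lambda_1+\lambda_2$. One bounded input therefore locks the network to a unique periodic motion, whatever its size. By Theorem~\ref{thm:sep}, $x$ may be replaced by the state of any stable observer.

\subsection{Two actuated agents}
Let $B=[\ee_l\;\,\ee_{l'}]$ with $l\ne l'$, and let $\Kp$ be free. For every $\omega>0$, the matrix $B^\top(\jj\omega I-A)^{-1}B$ has positive definite Hermitian part and is invertible. Hence \eqref{eq:harm} has a solution with any prescribed entries $p_l,p_{l'}$. If they are nonzero and their ratio is not real, then $\Pi$ is a plane. By Theorem~\ref{thm:shape}(ii), one can thus assign the frequency, any positive first-harmonic amplitudes of these two agents, and any phase difference between them that is not a multiple of $\pi$.

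\section{Extension to Nonlinear Plants}\label{sec:non}

Let $f$ be $C^1$ with $f(0)=0$, and consider
\begin{equation}\label{eq:non}
\dot x=f(x)+B\varphi(K\xi),\qquad
\dot\xi=f(\xi)+B\varphi(K\xi)+LC(\xi-x).
\end{equation}

\begin{seccor}\label{cor:non}
Under Assumption~\ref{asm:phi}, suppose that there are $X_0\succ0$, $Y\succ0$ and $\kappa>0$ such that, for all $x$,
\[
\He{X_0\,\partial f(x)}+\kappa I\preceq0,\qquad
\He{Y(\partial f(x)+LC)}+\kappa I\preceq0 .
\]
If $\dot x=f(x)+B\varphi(Kx)$ is a global oscillator, then so is \eqref{eq:non}. If it satisfies the dominance conditions, then almost every trajectory of \eqref{eq:non} converges to a periodic orbit.
\end{seccor}
\begin{proof}
See Appendix~\ref{app:output}.
\end{proof}

The state feedback hypotheses of \cite[Theorem 7.2]{KF:25} imply the first inequality and the dominance conditions. The second inequality does not involve $K$, and it is feasible whenever the first is (take $L=0$ and $Y=X_0$). This gives the separation principle that was missing in \cite[Section 7]{KF:25}.

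\section{Conclusion}

When at least one channel is active, Lur'e oscillator design for linear plants is solvable under three elementary conditions, which are also necessary. The cycle can be made unique and exponentially stable with any period, and every stable observer can be used to implement the controller.

Several questions remain. For general sigmoids the constants $\mu$ and $\eps_0$ are not explicit, and the gains may be large. Theorem~\ref{thm:shape} does not cover first harmonics that span only a line. It also leaves small amplitudes open when every active column lies in $\Pi$ and no active channel is sublinear. For nonlinear plants we have proved separation, but no analogue of Theorem~\ref{thm:main}.

\appendix

\section{Proof of Proposition~\ref{prop:planar}}\label{app:planar}

Write \eqref{eq:planar} as $\dot w=f_0(w)+\eps f_1(w,\eps)$. Put $G_i(s):=\int_0^sg_i$ and $H(w):=G_1(w_1)+G_2(w_2)$. The function $H$ is $C^2$, convex, positive definite and proper, and its only critical point is the origin. Its positive level sets are the periodic orbits of $f_0$.

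\emph{Step 1: choice of $\mu$.} For $h>0$ let
\[
\mathcal A(h):=\iint_{H\le h}dw,\qquad
\mathcal I(h):=\iint_{H\le h}\phi'(w_1)\,dw,\qquad
R(h):=\frac{\mathcal I(h)}{\mathcal A(h)} .
\]
These functions are positive, and they are $C^1$ by the coarea formula. Also $R(h)\to\phi'(0)$ as $h\to0$. We claim that there is $h_*>0$ with
\begin{equation}\label{eq:cross}
R(h_*)<\phi'(0),\qquad R'(h_*)<0,\qquad (h-h_*)\left(R(h)-R(h_*)\right)<0\quad(h\neq h_*).
\end{equation}

Let $\ell(h)$ be the length of $\{G_2\le h\}$, so that $\ell(h)=0$ for $h\le0$. On $(0,\infty)$ it is the sum of the inverses of two increasing convex functions. It is therefore $C^1$ and concave there, with $\ell'>0$, and $\ell'/\ell$ is strictly decreasing. For $c>0$, it follows that $\ell(h-c)/\ell(h)$ vanishes for $0<h\le c$ and has positive derivative for $h>c$. By concavity it lies between $1-c/h$ and $1$. Fubini's theorem gives $R=D/U$, where
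\[
D(h):=\frac{\mathcal I(h)}{\ell(h)}=\int_\bR\phi'(s)\frac{\ell(h-G_1(s))}{\ell(h)}\,ds,\qquad
U(h):=\frac{\mathcal A(h)}{\ell(h)}=\int_\bR\frac{\ell(h-G_1(s))}{\ell(h)}\,ds .
\]
Thus $D$ is nondecreasing and is bounded by $\int_\bR\phi'<\infty$. Fatou's lemma, applied to difference quotients, gives $U'>0$. Moreover, $U(h)\to0$ as $h\to0$, since $U(h)$ is at most the length of $\{G_1\le h\}$, and $U(h)\to\infty$ as $h\to\infty$ by monotone convergence.

We may therefore use $\tau=\log U(h)\in\bR$ as a $C^1$ coordinate. In this coordinate
\[
\log R=d(\tau)-\tau,
\]
where $d$ is $C^1$, nondecreasing and bounded above. Hence $d'$ is integrable on $[0,\infty)$, and $R\to0$ as $\tau\to\infty$. By the weak-type Hardy--Littlewood inequality, every $\tau_*>0$ outside a set of finite measure has the following property: the mean of $d'$ over each bounded interval in $[0,\infty)$ with endpoint $\tau_*$ is at most $1/2$.

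Choose such a $\tau_*$ so large that the value of $R$ at $\tau_*$ is below $\inf_{\tau\le0}R$. This infimum is positive and at most $\phi'(0)$. Every difference quotient of $\log R$ between $\tau_*$ and another point $\tau\ge0$ is at most $-1/2$. This proves \eqref{eq:cross}. We set
\[
\mu:=(\alpha+\beta)/R(h_*),\qquad\text{so that}\qquad\mu\phi'(0)>\alpha+\beta .
\]

\emph{Step 2: large and small states.} Let $H_\eps:=H+\eps^2(c_1w_1^2+c_2w_2^2)/2$. Along solutions,
\[
\dot H_\eps/\eps=\left(g_1(w_1)+\eps^2c_1w_1\right)\left(\mu\phi(w_1)-\alpha w_1\right)-\beta w_2\left(g_2(w_2)+\eps^2c_2w_2\right).
\]
Uniformly in $\eps\in(0,1]$, both terms are bounded above, and they tend to $-\infty$ as $|w_1|\to\infty$ and $|w_2|\to\infty$, respectively. So there is $h_2>h_*$, independent of $\eps$, such that $\dot H_\eps<0$ on $\{H\ge h_2\}$. All trajectories are bounded, and this region contains no equilibrium and no entire periodic orbit.

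On $\{H\le h_2\}$ we have $|f_0(w)|\ge c|w|$ and $|f_1(w,\eps)|\le C|w|$ for some $c,C>0$. Hence the origin is the only equilibrium for small $\eps$. The divergence of the vector field is $\eps(\mu\phi'(w_1)-\alpha-\beta)$. It is positive on $\{H\le h_1\}$ for some $h_1\in(0,h_*)$ independent of $\eps$. By Bendixson's criterion, this convex set contains no periodic orbit. The Jacobian at the origin has positive trace, and its determinant tends to $g_1'(0)g_2'(0)>0$. So the origin is a source for small $\eps>0$.

\emph{Step 3: the intermediate annulus.} By Step 2, every periodic orbit meets $\{h_1\le H\le h_2\}$. Parametrize the positive $w_2$-axis by $h=H(w)$. For small $\eps$, continuous dependence shows that every orbit meeting the annulus crosses this half-axis at some $h\in[h_1/2,2h_2]$. On this interval the return map is
\[
P(h,\eps)=h+\eps M(h,\eps),\qquad M(h,\eps):=\int\nabla H\cdot f_1\,dt,
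\]
where the integral runs up to the first return. The integrand, the solution and the return time are $C^1$, so $M$ is $C^1$ for $\eps$ near $0$. Since $|f_0|=|\nabla H|$, the number $M(h,0)$ is the outward flux of $f_1(\cdot,0)$ through $\{H=h\}$. By the divergence theorem,
\[
M(h,0)=\mu\mathcal I(h)-(\alpha+\beta)\mathcal A(h)=\mu\mathcal A(h)\left(R(h)-R(h_*)\right).
\]
By \eqref{eq:cross} and the implicit function theorem, $M(\cdot,\eps)$ has exactly one zero in $[h_1/2,2h_2]$ for small $\eps$. This zero is $C^1$ in $\eps$, and $0<\partial_hP<1$ there when $\eps>0$. A planar periodic orbit meets a transversal segment at most once, so periodic orbits correspond to fixed points of $P$. We obtain exactly one periodic orbit $\Gamma$, with the required multiplier and dependence on $\eps$.

Finally, a compact invariant set containing $w\neq0$ contains the $\omega$-limit set of $w$. This limit set avoids the source, so it equals $\Gamma$ by the Poincar\'e--Bendixson theorem. \qed

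\section{Proofs of Propositions~\ref{prop:rayleigh} and~\ref{prop:lift}}\label{app:lift}

\emph{Proposition~\ref{prop:rayleigh}.} The linear part is Hurwitz and $\phi$ is bounded, so trajectories are bounded. The origin is the only equilibrium, and it is a source. Put $\nu:=\dot z$, $g(\nu):=\phi(k\nu)-a_1\nu$ and $Q:=\nu^2+a_0z^2-zg(\nu)$. Differentiation gives
\[
\dot Q=g'(\nu)Q+\nu\left(g(\nu)-\nu g'(\nu)\right).
\]
By sublinearity, the last term is nonnegative and does not vanish identically on any interval of values of $\nu$. In particular, $\{Q>0\}$ is forward invariant. A periodic orbit has a point with $\nu=0$ and $z\ne0$, so $Q>0$ along it. Dividing by $Q$ and integrating gives $\oint g'(\nu)\,dt<0$. Since $g'(\nu)$ is the divergence, every periodic orbit is exponentially stable.

Two periodic orbits would bound a compact invariant annulus without equilibria. An interior point close to its boundary is not periodic, and its $\alpha$-limit set would be a periodic orbit. This is incompatible with the stability of that orbit. Existence of the cycle and property (iv) of Definition~\ref{def:osc} follow from the Poincar\'e--Bendixson theorem, as in Appendix~\ref{app:planar}. \qed

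\medskip
\emph{Proposition~\ref{prop:lift}.} Use linear coordinates $(x_1,z,x_3)$ with $z=Wx$ and $\mathcal R=\{x_3=0\}$. The system becomes
\begin{align*}
\dot x_1&=F_1x_1+F_{12}z+F_{13}x_3+G_1\varphi(K_2z),\\
\dot z&=Sz+WG\varphi(K_2z)+F_{23}x_3,\\
\dot x_3&=F_3x_3,
\end{align*}
with $F_1$ and $F_3$ Hurwitz. Trajectories are bounded because $F$ is Hurwitz and $\varphi$ is bounded.

On a solution that is bounded on $\bR$, we have $x_3=0$, the component $z$ solves the planar system, and
\[
x_1(t)=\int_{-\infty}^te^{F_1(t-s)}\left(F_{12}z(s)+G_1\varphi(K_2z(s))\right)ds .
\]
Conversely, this formula lifts the planar cycle to a periodic orbit $\Gamma$ with the same period. The Jacobian is block triangular, which gives (ii) and (iii) of Definition~\ref{def:osc}. Let $\mathcal K\neq\{0\}$ be nonempty, compact and invariant. Then $W\mathcal K$ is compact and invariant for the planar system, and it differs from $\{0\}$ by the formula. So it contains the planar cycle, and the formula gives $\mathcal K\supset\Gamma$. \qed

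\section{Proofs of Theorem~\ref{thm:sfb} and Corollary~\ref{cor:explicit}}\label{app:sfb}

Clearly (iii) implies (ii). If (i) fails, then $\ran B_0$ is $\Ap$-invariant and has dimension at most one. On the quotient by this subspace, $\Ap+B_0K$ agrees with $\Ap$. It thus has at most one eigenvalue outside the open left half-plane, and (ii) fails.

Assume (i). We prove (iii) in two cases, setting all unused rows of $K$ to zero.

\emph{Case 1: some active $b_i$ is not an eigenvector of $\Ap$.} Take $W,S$ as in \eqref{eq:W}, and write $\det(sI-S)=s^2+a_1s+a_0$, where $a_0,a_1>0$. Choose $\alpha,\beta>0$ with $\alpha+\beta=a_1$ and $\beta$ so small that $c_1:=a_0-\alpha\beta\ge0$. Apply Proposition~\ref{prop:planar} with $\phi=g_1=\varphi_i$, $g_2(s)=s$ and $c_2=0$. Dividing the vector field by $\eps$ gives the global oscillator
\[
\dot w=S_\eps w+b_\eps\varphi_i(w_1),\qquad
S_\eps=\begin{bmatrix}-\alpha&1/\eps\\-\eps c_1&-\beta\end{bmatrix},\quad
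b_\eps=\begin{bmatrix}\mu\\-1/\eps\end{bmatrix},
\]
of period $\eps T_\eps$. The matrices $S_\eps$ and $S$ have the same characteristic polynomial. Also $\det[b_\eps\;\,S_\eps b_\eps]=-\eps^{-3}+O(\eps^{-1})$, so $(S_\eps,b_\eps)$ is controllable for small $\eps$. Hence there is an invertible $N_\eps$ with $S_\eps=N_\eps SN_\eps^{-1}$ and $b_\eps=N_\eps Wb_i$. By Proposition~\ref{prop:lift}, the gain with $i$th row $\ee_1^\top N_\eps W$ yields a global oscillator of period $\eps T_\eps$.

\emph{Case 2: every active column is an eigenvector of $\Ap$.} Then $\ran B_0$ is invariant, so (i) gives two independent active columns. Relabel them so that $\Ap b_l=-a_lb_l$ for $l=1,2$, with $a_1\ge a_2>0$. Take $\mathcal R=\operatorname{span}\{b_1,b_2\}$ and $W$ with $Wb_l=\ee_l$. The planar system in Proposition~\ref{prop:lift} is $\dot z_l=-a_lz_l+\varphi_l(w_l)$, $l=1,2$, where we choose the feedback
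\[
w_1=\mu z_1+z_2/\eps,\qquad w_2=-z_1/\eps .
\]
In the coordinates $w$ it reads
\begin{align*}
\eps\dot w_1&=\varphi_2(w_2)+\eps\left(\mu\varphi_1(w_1)-a_2w_1\right)+\eps^2\mu(a_1-a_2)w_2,\\
\eps\dot w_2&=-\varphi_1(w_1)-\eps a_1w_2 .
\end{align*}
Up to time scaling, this is \eqref{eq:planar} with $\phi=g_1=\varphi_1$, $g_2=\varphi_2$, $\alpha=a_2$, $\beta=a_1$, $c_1=0$ and $c_2=\mu(a_1-a_2)\ge0$. The choice is not circular, since $\mu$ in Proposition~\ref{prop:planar} does not depend on $c_2$. Again we obtain a global oscillator of period $\eps T_\eps$.

In both cases $\eps T_\eps$ is positive, continuous and tends to zero with $\eps$. It therefore takes every sufficiently small positive value. \qed

\medskip
For Corollary~\ref{cor:explicit}, the conditions on $c$ mean that $c(sI-S)^{-1}Wb_i=s/(s^2+a_1s+a_0)$, where $a_1=-\operatorname{tr}S$. In controller canonical form, the planar system is thus that of Proposition~\ref{prop:rayleigh}. Now apply Proposition~\ref{prop:lift}. \qed

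\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

Fix an active channel $i$; for (ii), take the one in the hypothesis. Write $b=b_i$ and $\phi=\varphi_i$.

\emph{Step 1: a planar resonator.} Let $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and consider
\begin{equation}\label{eq:res}
\dot\chi=\omega J\chi+\ee_1v_0,\qquad v_0=\kappa\chi+\phi(\ell\chi),
\end{equation}
with rows $\kappa,\ell\in\bR^{1\times2}$. For $\zeta:=\chi_1-\jj\chi_2$ this reads $\dot\zeta=\jj\omega\zeta+v_0$. Call $(R,\eta)$ \emph{realizable} if, for some $\kappa$ and $\ell$,
\begin{itemize}
\item $\omega J+\ee_1\kappa$ is Hurwitz, and \eqref{eq:res} is a global oscillator of period $2\pi/\omega$;
\item on its cycle, $\max|v_0|\le\eta$ and the mean $\hat\zeta$ of $\zeta(t)e^{-\jj\omega t}$ has modulus $R$.
\end{itemize}
We prove two claims.
\begin{itemize}
\item[(a)] There are $R_0,\eta_0>0$ such that $(R,\eta_0)$ is realizable for all $R\ge R_0$.
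\item[(b)] If $\phi$ is sublinear, then $(R,\eta)$ is realizable for all $R,\eta>0$.
\end{itemize}

For $\beta\in\{0,1\}$, consider
\begin{equation}\label{eq:family}
\dot w=S_\eps w+\eps\mu\,\ee_1\phi(w_1),\qquad S_\eps:=J-\eps\,\mathrm{diag}(1,\beta).
\end{equation}
Suppose that, for $\eps$ in a bounded interval and $\mu$ in a compact subset of $(0,\infty)$, we are given global oscillators of this form whose periods satisfy $T=2\pi+O(\eps)$ and are bounded away from zero. Let $\varrho_{\max}$ be the maximum of $|w|$ on the cycle. Multiply the vector field by $\sigma:=\omega T/(2\pi)$, which makes the period $2\pi/\omega$, and put
\[
\chi:=\frac{Nw}{\sigma\eps\mu},\qquad N:=\begin{bmatrix}1&\eps\beta\\0&\omega/\sigma\end{bmatrix}=I+O(\eps).
\]
Then $N\ee_1=\ee_1$, and the second row of $\sigma NS_\eps N^{-1}$ is $[-\omega\;\,0]$. So $\sigma NS_\eps N^{-1}=\omega J+\ee_1\kappa$ with $\kappa=O(\eps)$, and this matrix is Hurwitz. Thus $\chi$ obeys \eqref{eq:res} with $\ell\chi=w_1$.

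The derivative of $\zeta e^{-\jj\omega t}$ has modulus $|v_0|$, so this function stays within $(2\pi/\omega)\max|v_0|$ of $\hat\zeta$. Also $|\phi(s)|$ is bounded by a multiple of $|s|$. Hence, with constants $c,C>0$ independent of $\eps$ and $\mu$,
\begin{equation}\label{eq:est}
\max|v_0|\le C\varrho_{\max},\qquad
(c/\eps-C)\varrho_{\max}\le|\hat\zeta|\le C\varrho_{\max}/\eps .
\end{equation}
Since the cycle is unique and hyperbolic, $|\hat\zeta|$ is continuous in $\eps>0$.

For (a), take $\beta=1$ and apply Proposition~\ref{prop:planar} with $g_1(s)=g_2(s)=s$, $\alpha=1$ and $c_1=c_2=0$. Then $T=2\pi+O(\eps)$, and $\varrho_{\max}$ is bounded and bounded away from zero on $(0,\eps_0]$. By \eqref{eq:est}, $v_0$ stays bounded while $|\hat\zeta|\to\infty$ as $\eps\to0$. The intermediate value theorem gives (a).

For (b), take $\beta=0$, $\eps\in(0,1]$ and $\mu\in(\mu_0,2\mu_0]$, where $\mu_0:=1/\phi'(0)$. The variable $z=-w_2/(\eps\mu)$ satisfies $\ddot z+\eps\dot z+z=\phi(\eps\mu\dot z)$. So \eqref{eq:family} is a global oscillator by Proposition~\ref{prop:rayleigh}. Put $\psi(s):=\mu\phi(s)/s-1\in(-1,1]$, extended continuously to $s=0$. In the polar coordinates $w_1-\jj w_2=\varrho e^{\jj\theta}$,
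\[
\dot\varrho/\varrho=\eps\psi(w_1)\cos^2\theta,\qquad
\dot\theta=1-\eps\psi(w_1)\cos\theta\sin\theta\in[1-\eps/2,\,1+\eps/2].
\]
Therefore $T=2\pi+O(\eps)$ and $4\pi/3\le T\le4\pi$. On the cycle, $\varrho\ge e^{-4\pi}\varrho_{\max}$ and
\begin{equation}\label{eq:balance}
\oint\psi(w_1)\cos^2\theta\,dt=0 .
\end{equation}
For fixed $\mu$, the function $\psi$ is positive near zero. So \eqref{eq:balance} bounds $\varrho_{\max}$ away from zero, uniformly in $\eps$.

On the other hand, $\varrho_{\max}\to0$ as $\mu\downarrow\mu_0$, uniformly in $\eps$. Indeed, suppose that $\varrho_{\max}\ge\varrho_0>0$ along a sequence $\mu\downarrow\mu_0$. Everywhere $\psi\le\mu/\mu_0-1\to0$. Where $|\cos\theta|\ge1/2$, we have $|w_1|\ge e^{-4\pi}\varrho_0/2$, so by sublinearity $\psi(w_1)$ is eventually below a fixed negative number. The time spent there is bounded below, which contradicts \eqref{eq:balance}.

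Given $R$ and $\eta$, use \eqref{eq:est} to fix $\mu$ so close to $\mu_0$ that $\max|v_0|\le\eta$ for all $\eps$, and $|\hat\zeta|<R$ at $\eps=1$. For this $\mu$ we have $|\hat\zeta|\to\infty$ as $\eps\to0$. The intermediate value theorem gives (b).

\emph{Step 2: a resonant pair of modes.} We construct $K_0$ such that $A_0:=A+BK_0$ has the following properties:
\begin{itemize}
\item $A_0p=\jj\omega p$, and the map induced by $A_0$ on $\bR^n/\Pi$ is Hurwitz;
\item $d:=q^*b\neq0$, where $q^*A_0=\jj\omega q^*$ and $q^*p=2$.
\end{itemize}
Since $\Pi$ is a plane, some real $K_1$ satisfies $K_1p=\bar v$. By \eqref{eq:harm}, $(A+BK_1)p=\jj\omega p$. The pair induced on $\bR^n/\Pi$ is stabilizable, so adding a gain that vanishes on $\Pi$ gives the first property. Let $E_s$ be the stable subspace of $A_0$, and let $A_s:=A_0|_{E_s}$.

Suppose that $q^*b=0$. Then $b\in E_s$, and $a:=(\jj\omega I-A_s)^{-1}b\neq0$. By stabilizability, $q^*b_l\neq0$ for some $l$. Choose a real row $c$ that vanishes on $\Pi$ and has $ca\neq0$. For small $\theta\neq0$, the matrix $A_0+\theta b_lc$ still has the first property, and its normalized left eigenvector $q_\theta$ is close to $q$. Multiplying
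\[
(\jj\omega I-A_0-\theta b_lc)a=b-\theta(ca)b_l
\]
by $q_\theta^*$ gives $q_\theta^*b=\theta(ca)q_\theta^*b_l\neq0$. So both properties can be achieved.

\emph{Step 3: the controller.} Multiplying $p$ by a number of modulus one only shifts time, so we may assume $d>0$. Define $\chi=Wx$ by $\chi_1-\jj\chi_2=q^*x/d$. Then $WA_0=\omega JW$, $Wb=\ee_1$ and $\ker W=E_s$. For a realizable pair $(R,\eta)$, take
\[
\Kp=K_0+\ee_i\kappa W,\qquad K=\ee_i\ell W .
\]
The matrix $\Ap$ agrees with $A_s$ on $\ker W$, and $W\Ap=(\omega J+\ee_1\kappa)W$. So $\Ap$ is Hurwitz. By Proposition~\ref{prop:lift} with $\mathcal R=\bR^n$, the system \eqref{eq:sfb} is a global oscillator of period $2\pi/\omega$.

On the cycle $\dot x=A_0x+bv_0$, so the Fourier coefficients satisfy $(\jj k\omega I-A_0)\hat x_k=b\hat v_k$ for all integers $k$. For $k=1$, multiplication by $q^*$ gives $\hat v_1=0$. Hence $\hat x_1$ is a multiple of $p$, and $q^*\hat x_1=d\hat\zeta$ gives $2\hat x_1=d\hat\zeta\,p$. After a time shift, the first harmonic is $dRp$. By the Cauchy--Schwarz inequality and Parseval's identity, the distortion is at most
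\[
\sum_{k\neq\pm1}|\hat x_k|\le\Delta\,\eta,\qquad
\Delta^2:=\sum_{k\neq\pm1}\left|(\jj k\omega I-A_0)^{-1}b\right|^2<\infty .
\]
Claim (a) now proves (i), with $r_0=dR_0$ and $\delta_0=\Delta\eta_0$. If $\phi$ is sublinear, claim (b) with $R=1/d$ and $\eta=\delta/\Delta$ proves (ii).

\emph{Step 4: the case $b\notin\Pi$.} Write $x_s$ for the component of $x$ in $E_s$ along $\Pi$, in fixed coordinates on $E_s$. Then $b_s\neq0$. Choose $P\succ0$ with $\He{PA_s}\prec0$, define the row $c$ by $cx=b_s^\top Px_s$, and put $A_\lambda:=A_0-\lambda bc$ for $\lambda\ge0$. This matrix agrees with $A_0$ on $\Pi$. On $\bR^n/\Pi$ it induces $A_s-\lambda b_sb_s^\top P$, which is Hurwitz with Lyapunov matrix $P$. Moreover,
\[
(sI-A_\lambda)^{-1}b=\frac{(sI-A_0)^{-1}b}{1+\lambda Z(s)},\qquad Z(s):=b_s^\top P(sI-A_s)^{-1}b_s .
\]
For real $\nu$ and $a=(\jj\nu I-A_s)^{-1}b_s$, we have $2\re Z(\jj\nu)=-a^*\He{PA_s}a>0$. So $|1+\lambda Z(\jj\nu)|\ge1$, and this modulus tends to infinity with $\lambda$.

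Let $d_\lambda$ and $\Delta_\lambda$ be the constants $d$ and $\Delta$ for $A_\lambda$. Comparing residues at $\jj\omega$ gives $d_\lambda=d/(1+\lambda Z(\jj\omega))$, which is nonzero and tends to zero. Also $\Delta_\lambda\to0$ by dominated convergence. The constants $R_0,\eta_0$ depend only on $\phi$ and $\omega$. Choose $\lambda$ with $1/|d_\lambda|\ge R_0$ and $\Delta_\lambda\eta_0\le\delta$. Step 3, applied to $A_\lambda$ and the pair $(1/|d_\lambda|,\eta_0)$, completes the proof. \qed

\section{Proof of Proposition~\ref{prop:cascade}}\label{app:cascade}

The bound on $e$ shows that $E(x,0)=0$ and that every compact invariant set lies in $\{e=0\}$. Along solutions in $\{e=0\}$ the variational equation is block triangular. Differentiating the bound at $e(0)=0$ shows that its $e$-block decays exponentially. So this block contributes only stable eigenvalues at the origin, and only multipliers in the open unit disc along periodic orbits. Part (i) follows at once.

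For (ii), we have $\He{X\partial f(0)}\prec0$. By the inertia theorem, $\partial f(0)$ has two unstable and $n-2$ stable eigenvalues. This proves the claim about the origin. Let $\Omega\times\{0\}$ be the $\omega$-limit set of a trajectory, and suppose that $\Omega\neq\{0\}$. We must show that $\Omega$ is a single periodic orbit.

The $\omega$-limit set of a bounded trajectory is compact, connected and invariant, and the flow on it has no proper attractor \cite[Section 5]{Benaim:99}. We use the last fact in the following form.
\begin{itemize}
\item[$(*)$] No nonempty, closed, forward invariant set $\mathcal N\subsetneq\Omega$ is mapped, at some positive time, into its interior relative to $\Omega$.
\end{itemize}
Step 1 below adapts Smith's reduction \cite{Smith:80} to state-dependent rates. Step 3 is in the spirit of \cite{BH:95}, and Step 4 uses a standard argument for manifolds of fixed points \cite{Aulbach:84}.

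\emph{Step 1: reduction to the plane.} Put $V(\delta):=\delta^\top X\delta$. Let $\delta(t)\neq0$, $t\le0$, be a difference of two solutions of $\dot x=f(x)$, or a solution of its variational equation. In both cases $\dot\delta$ is an average of Jacobians of $f$ applied to $\delta$. Since $\lambda\ge0$, inequality \eqref{eq:dom} gives $\dot V\le-\eps|\delta|^2$ whenever $V(\delta)\ge0$. Consequently, if $V(\delta(0))\ge0$, then $V(\delta(t))$ is positive for $t<0$ and grows exponentially as $t\to-\infty$. This has two consequences.

First, $V(x-x')<0$ for distinct $x,x'\in\Omega\cup\{0\}$. Let $\pi$ be the orthogonal projection onto the plane spanned by the negative eigenvectors of $X$. Then $|x-x'|\le C|\pi(x-x')|$ on $\Omega$ for some $C$. So $\pi x\mapsto\pi f(x)$ is a Lipschitz map on $\pi\Omega$. It extends to a Lipschitz vector field on the plane, whose flow on $\pi\Omega$ is conjugate by $\pi$ to the flow on $\Omega$.

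Second, a periodic orbit of $f$ has at most two multipliers of modulus at least one, counted with multiplicity. Indeed, on the sum of the corresponding generalized eigenspaces, solutions of the variational equation grow at most polynomially as $t\to-\infty$. So $V$ is negative definite on this subspace.

\emph{Step 2: $0\notin\Omega$.} Since $\He{X\partial f(0)}\prec0$, there is $r>0$ such that $V$ has negative derivative along $f$ for $0<|x|\le r$. By Step 1, $V<0$ on $\Omega\setminus\{0\}$. For small $\eta>0$, the set $\mathcal N=\{x\in\Omega:V(x)\le-\eta\}$ is therefore nonempty, and $\Omega\cap\{V=-\eta\}$ lies in $\{0<|x|\le r\}$. So $\mathcal N$ is mapped into $\{V<-\eta\}$ at every positive time. By $(*)$, $\mathcal N=\Omega$. Thus $\Omega$ contains no equilibrium.

\emph{Step 3: every orbit in $\Omega$ is periodic.} A nonperiodic orbit in $\pi\Omega$ accumulates at a point where the planar field is nonzero. It thus has two distinct consecutive crossings of a transversal segment. The arc between them and the corresponding subsegment form a Jordan curve. As in the proof of the Poincar\'e--Bendixson theorem, the closure $\mathcal N'$ of one side of this curve is forward invariant. It is mapped into its interior after any time longer than the duration of the arc. The orbit lies outside $\mathcal N'$ just before the first crossing. So $\Omega\cap\pi^{-1}\mathcal N'$ violates $(*)$.

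\emph{Step 4: there is only one orbit.} Suppose that $\Omega$ contains more than one. Take a short segment $\Sigma$ transversal to the planar flow at a point $z_0\in\pi\Omega$, and put $\mathcal Z:=\pi\Omega\cap\Sigma$. Each periodic orbit meets $\Sigma$ at most once.

The set $\mathcal Z$ contains an interval. Otherwise $z_0$ would be interior to arbitrarily short subsegments $\Sigma'$ with endpoints outside $\mathcal Z$. The union of the orbits through $\mathcal Z\cap\Sigma'$ is open in $\pi\Omega$ by transversality. It is closed because the return times near $z_0$ are bounded. By connectedness it equals $\pi\Omega$. Shrinking $\Sigma'$ would then show that $\pi\Omega$ is a single orbit.

Choose $x_0\in\Omega$ such that $\pi x_0$ is interior to an interval in $\mathcal Z$. Let $P$ be the $C^1$ Poincar\'e map of \eqref{eq:cascade} at $(x_0,0)$, on the hyperplane where $\pi x$ lies on the line through $\Sigma$. The points of $\Omega\times\{0\}$ above the interval form an arc of fixed points of $P$ through $(x_0,0)$. Hence $\partial P(x_0,0)$ has the eigenvalue $1$. By Step 1 and the opening paragraph, this eigenvalue is simple and all the others lie in the open unit disc.

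Choose affine coordinates $(s,\eta)$ centered at $(x_0,0)$, and a norm for $\eta$, such that $\partial P(x_0,0)=\mathrm{diag}(1,Q)$ with $\|Q\|<1$. For two fixed points $a,a'$ near the center,
\[
\left(\partial P(x_0,0)-I\right)(a-a')=o(|a-a'|).
\]
So the arc is locally the graph of a $1$-Lipschitz function $\eta=g(s)$ on a neighborhood of $s=0$. Fix $\theta>0$ with $\|Q\|+2\theta<1$. For $(s,\eta)$ near the center, put $\rho:=|\eta-g(s)|$ and $(s^+,\eta^+):=P(s,\eta)$. Comparing $P(s,\eta)$ with $P(s,g(s))=(s,g(s))$ gives
\[
|s^+-s|\le\theta\rho,\qquad|\eta^+-g(s^+)|\le(\|Q\|+2\theta)\rho .
\]
Thus the iterates of any point close enough to the center remain near it and converge to a fixed point. Our trajectory crosses the hyperplane arbitrarily close to $(x_0,0)$. It therefore converges to one periodic orbit, which contradicts the assumption of this step. \qed

\section{Proofs of the Output Feedback Results}\label{app:output}

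\emph{Theorem~\ref{thm:sep}.} With $e:=\xi-x$, the system \eqref{eq:sys} becomes
\[
\dot x=\Ap x+B\Kp e+B\varphi(K(x+e)),\qquad\dot e=(A+LC)e .
\]
If $A+LC$ is Hurwitz, all trajectories are bounded and Proposition~\ref{prop:cascade} applies. This proves (ii) and the sufficiency in (i). For the necessity in (i), the eigenvalues at the origin are those of $\Ap+B_0K$ and of $A+LC$. The first matrix already has two unstable eigenvalues, so the second must be Hurwitz. \qed

\medskip
\emph{Theorem~\ref{thm:main}.} Clearly (iii) implies (i).

Assume (i). There are at most countably many limit cycles, since they are isolated points of the set of periodic orbits, which is separable in the Hausdorff metric. Suppose that a nonzero complex linear function $\vartheta$ of the closed-loop state satisfies $\dot\vartheta=s\vartheta$ with $\re s\ge0$. If $\re s>0$, almost all trajectories are unbounded. If $\re s=0$, then $|\vartheta|$ is constant along trajectories. The initial states attracted to limit cycles then lie in countably many level sets of $|\vartheta|$, which form a null set. Both cases contradict (i).

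If $(A,B)$ were not stabilizable, or $A+LC$ were not Hurwitz, a left eigenvector would give such a function of $x$ or of $e$. So $(A,B)$ is stabilizable and $(A,C)$ is detectable. On a periodic orbit, $e$ and the uncontrollable part of $x$ then vanish. The orbit is thus a periodic orbit of \eqref{eq:sfb} inside the controllable subspace, which must have dimension at least two. If $\rank[B\;\,AB]\le1$, then $\ran B$ is $A$-invariant and equals the controllable subspace, which has dimension at most one. This proves (ii).

Assume (ii), and let $\omega=2\pi/T$. Since the controllable subspace has dimension at least two, some $A+BK_0$ has the eigenvalues $\pm\jj\omega$. An eigenvector $p$ for $\jj\omega$ satisfies \eqref{eq:harm}, and its real and imaginary parts are independent. Theorem~\ref{thm:shape}(i) provides $\Kp$ and $K$. Theorem~\ref{thm:sep}(i), with any $L$ that makes $A+LC$ Hurwitz, gives (iii). For state feedback, omit $e$ throughout. \qed

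\medskip
\emph{Proposition~\ref{prop:robust}.} For all nearby matrices, trajectories are bounded and the compact invariant sets lie in one fixed ball $\mathcal B$. Properties (ii) and (iii) of Definition~\ref{def:osc} persist under perturbations that are small in $C^1(\mathcal B)$. By hyperbolicity, there are $r>0$ and an open set $\mathcal U\supset\Gamma$ such that, for all small perturbations, $\{|w|\le r\}$ contains no nonempty compact invariant set except $\{0\}$, and $\mathcal U$ is attracted to the perturbed cycle.

Suppose that (iv) fails along a sequence of perturbations tending to zero. The offending sets avoid $\mathcal U$ and contain points $w_k$ with $|w_k|>r$. A limit point of $(w_k)$ is nonzero, and its entire orbit under the unperturbed flow lies in $\mathcal B\setminus\mathcal U$. The closure of this orbit contradicts (iv) for the unperturbed system. \qed

\medskip
\emph{Corollary~\ref{cor:non}.} Since $f(0)=0$ and $\varphi$ is bounded, the first inequality gives $\frac d{dt}(x^\top X_0x)\le-\kappa|x|^2+C_1|x|$ for some constant $C_1$. So $x$ is bounded. The error $e=\xi-x$ satisfies
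\[
\dot e=\left(\int_0^1\partial f(x+se)\,ds+LC\right)e,
\]
and the second inequality gives $\frac d{dt}(e^\top Ye)\le-\kappa|e|^2$. Proposition~\ref{prop:cascade} applies in the coordinates $(x,e)$. \qed

\end{document}
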